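# The Gain from Removing the Null Space in the SOR Method

Claude

*Autonomous unpublished manuscript*

In this paper, we compare two ways of applying the SOR method to a consistent system $Gx=b$, where $G$ is a real symmetric positive semidefinite $n\times n$ matrix with positive diagonal, rank $r$, and nullity $t=n-r\ge 1$. One can iterate on the singular system, or one can fix $t$ unknowns and iterate on a nonsingular system of order $r$. Let $\eta$ and $\hat\eta$ denote the two asymptotic convergence factors, for the same ordering and the same relaxation parameter $w\in(0,2)$. We prove that, for fixed $w$ and $r\to\infty$, the supremum of $(1-\hat\eta)/(1-\eta)$ is asymptotic to $w^3r^3/(8(2-w)^2\xi^2)$, uniformly in $t$, where $\xi\in(0,\pi/2)$ solves $\xi\tan\xi=r/t$. Thus, in the worst case, a single redundant equation slows down the Gauss–Seidel method by a factor of about $n^3/(2\pi^2)$. For the symmetric SOR method, the sharp bound over all ranks is only $1+tw/(2-w)$. If $G$ has nonpositive off-diagonal entries and $w\le1$, then $\eta^2\le\hat\eta$.

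## 1. Introduction

Consider a consistent linear system

$$Gx=b, \tag{1}$$

where $G\in\mathbb R^{n\times n}$ is symmetric positive semidefinite, with positive diagonal, rank $r$, and nullity $t=n-r\ge1$. Symmetric diagonal scaling does not change the eigenvalues of the SOR iteration. So we assume throughout that

$$G=I-L-L^T, \tag{2}$$

with $L$ strictly lower triangular. For a relaxation parameter $0<w<2$, the SOR iteration matrix is

$$H_w=I-B_w^{-1}G,\qquad B_w=I/w-L. \tag{3}$$

It has $t$ eigenvalues equal to 1, and the others lie inside the unit circle [5, 9]. The largest modulus among the latter is the *convergence factor*, which we denote by $\eta$.

The singularity can also be removed before iterating. Choose a set $J$ of $r$ indices for which the principal submatrix $\hat G$ of $G$ is nonsingular. Set the other $t$ unknowns to zero and delete the corresponding equations. The solution of this *reduced system* gives a solution of (1). Fixing one nodal value in a Neumann problem is a familiar example. Let $\hat\eta$ denote the spectral radius of the SOR iteration matrix of $\hat G$, with the same $w$ and the inherited ordering. We call the ratio

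$$\frac{1-\hat\eta}{1-\eta} \tag{4}$$

the *gain* of the reduction, and we ask how large it can be.

*Remark 1.* All our comparisons concern asymptotic rates. When $\eta$ and $\hat\eta$ are close to 1, as in the extremal examples below, the gain is approximately the ratio between the numbers of iterations that the two methods eventually need per digit of accuracy.

There are several reasons to expect a small gain. Fixing a nodal value is known to harm the conditioning of Neumann problems [3]. Multigrid methods can be viewed as Gauss–Seidel iterations on systems that were made singular on purpose [7]. In the "Kaczmarz anomaly" [4], convergence is slowest for nearly square systems and improves as redundant rows are added. If $G$ is consistently ordered, Young's eigenvalue relation [20] and interlacing give $\eta\le\hat\eta$, so nothing is gained at all.

For general matrices, Dax [5] proves that $\eta^2\le1-1/(\kappa(2+\log_2n))$ for a suitable $w$, where $\kappa$ is the ratio between the largest and the smallest nonzero eigenvalues of $G$. Related bounds appear in [8, 14–16, 21]. A reduction lowers $\kappa$ by a factor of at most $1+t$ (see Section 2), so for $t=1$ it barely improves Dax's bound. However, upper bounds on $\eta$ and $\hat\eta$ do not control the ratio (4).

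The true answer is much larger than these facts suggest. Let $\Gamma_w(r,t)$ denote the supremum of (4) over all matrices $G$ of rank $r$ and nullity $t$ and all their reductions. Our main result is that, for fixed $w$ and $r\to\infty$,

$$\Gamma_w(r,t)=\frac{w^3r^3}{8(2-w)^2\xi^2}\left(1+O(r^{-1/5})\right), \tag{5}$$

uniformly in $t\ge1$, where $\xi$ is defined by

$$\xi\tan\xi=r/t,\qquad 0<\xi<\pi/2. \tag{6}$$

The right-hand side of (5) has order $r^2n$. For the Gauss–Seidel method and one redundant equation, it gives

$$\Gamma_1(n-1,1)\sim\frac{n^3}{2\pi^2}. \tag{7}$$

The paper is organized as follows. Section 2 recalls the relation with Kaczmarz's method. The upper bound in (5) is proved in Section 3, and matrices that approach it are constructed in Section 4. Section 5 treats two cases in which the gain is bounded independently of $r$. The last section discusses the choice of $w$ and the relation to earlier work.

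## 2. Kaczmarz Sweeps and Reduced Systems

Below, $\|\cdot\|$ is the Euclidean or spectral norm, and $\rho(\cdot)$ is the spectral radius. The constants in $O(\cdot)$ terms depend only on $w$. From (2) and (3), we have

$$B_w+B_w^T=G+\tau I,\qquad \tau=(2-w)/w. \tag{8}$$

Write $G=AA^T$, where $A\in\mathbb R^{n\times r}$ has unit rows $a_1^T,\dots,a_n^T$. A Kaczmarz sweep that starts at $y_0\in\mathbb C^r$ computes

$$d_i=w\,a_i^Ty_{i-1},\qquad y_i=y_{i-1}-d_ia_i,\qquad i=1,\dots,n. \tag{9}$$

The vector of steps satisfies $B_wd=Ay_0$. Hence $y_n=F_wy_0$, where

$$F_w=I-A^TB_w^{-1}A=(I-wa_na_n^T)\cdots(I-wa_1a_1^T). \tag{10}$$

The $i$th step lowers the squared norm by $\tau|d_i|^2$, so

$$\|y_0\|^2-\|F_wy_0\|^2=\tau\|d\|^2. \tag{11}$$

It is known that $\eta=\rho(F_w)$ and that the convergence factor of the symmetric SOR (SSOR) method is $\|F_w\|^2<1$. See [2] and [5, Section 2].

A hat always refers to the reduced system. Thus $\hat A$ is the invertible matrix formed by the rows $a_i^T$, $i\in J$, and $\hat G=\hat A\hat A^T$. Relations (8)–(11) hold for the reduced system as well. Let $\hat\beta$ denote the smallest eigenvalue of $\hat G$. The identity

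$$A^TA=\hat A^T\hat A+\sum_{j\notin J}a_ja_j^T$$

shows that the nonzero eigenvalues of $G$ lie between $\hat\beta$ and $\|\hat G\|+t$. Since $\|\hat G\|\ge1$, this gives $\kappa\le(1+t)\hat\kappa$.

It is convenient to replace $\xi$ by $\Lambda=r/(4\xi)$. The main term in (5) then equals $2wr\Lambda^2/\tau^2$. The inequalities $\sin\xi\le\xi\le\tan\xi$ and (6) give $\xi^{-2}-1\le t/r\le\xi^{-2}$. Together with $\xi<\pi/2$, they imply

$$\sqrt{rn}/8\le\Lambda\le\sqrt{rn}/4. \tag{12}$$

## 3. An Upper Bound on the Gain

We compare both convergence factors with $\hat\beta$. The first lemma limits the speed of the reduced iteration.

**Lemma 2.** *If $r\ge2$, then*

$$1-\hat\eta\le\frac{\hat\beta}{\tau}\cdot\frac{wr+2\ln r}{1-1/r}. \tag{13}$$

*Proof.* Put $Y=(I-\hat F_w)^{-1}=\hat A^{-1}\hat B_w\hat A^{-T}$. By (8), the symmetric part of $Y$ is

$$M=\tfrac12\left(I+\tau(\hat A^T\hat A)^{-1}\right).$$

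Since $\det Y=w^{-r}/\det\hat G$, we obtain

$$\|M\|\ge\frac{\tau}{2\hat\beta},\qquad \det M\ge\frac{(\tau/2)^r}{\det\hat G}=\left(1-\frac w2\right)^r\det Y. \tag{14}$$

Let $p$ be a real eigenvector for the largest eigenvalue of $M$, scaled so that $\|p\|^2=(1-1/r)\|M\|$. Then $M-pp^T$ is positive definite, and its determinant is $(\det M)/r$.

Let $u_1,\dots,u_r$ be an orthonormal Schur basis of $Y$. The numbers $\nu_j=u_j^*Yu_j$ are the eigenvalues of $Y$, so $|\nu_j|\le1/(1-\hat\eta)$. In this basis, the diagonal entries of $M-pp^T$ satisfy

$$0<\operatorname{Re}\nu_j-|u_j^*p|^2\le|\nu_j|\left(1-(1-\hat\eta)|u_j^*p|^2\right).$$

Hadamard's inequality and the arithmetic-geometric mean inequality now give

$$\frac{\det M}{r}\le\det Y\left(1-\frac{(1-\hat\eta)\|p\|^2}{r}\right)^r.$$

By the second inequality in (14),

$$\frac{(1-\hat\eta)\|p\|^2}{r}\le1-r^{-1/r}\left(1-\frac w2\right)\le\frac w2+\frac{\ln r}{r}.$$

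The first inequality in (14) then yields (13). □

The next tool is a Wirtinger inequality for a closed polygon in which only $r$ of the $n$ vertices carry weight. It is the source of equation (6).

**Lemma 3.** *Let $f_0,\dots,f_n$ be complex vectors with $f_n=f_0$. Let $J\subset\{1,\dots,n\}$ have $r$ elements, and let $\bar f$ be the mean of the $f_i$, $i\in J$. Then*

$$\sum_{i\in J}\|f_i-\bar f\|^2\le(\Lambda+1)^2\sum_{i=1}^n\|f_i-f_{i-1}\|^2. \tag{15}$$

*Proof.* Both sides are sums over real coordinates, so we may assume that the $f_i$ are real numbers. By continuity, we may also assume that $f_i\ne f_{i-1}$ for all $i$.

Let $f$ be the piecewise linear interpolant on $[0,n]$, and let $g$ be its increasing rearrangement. Almost every level in the range of $f$ is crossed at least twice. If $s_1,s_2,\dots$ are the absolute slopes at the crossings, then at that level $1/g'=\sum 1/s_j$, and therefore $\sum s_j\ge4g'$. Integration over the levels gives

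$$4\int_0^n g'^2\le\int_0^n f'^2. \tag{16}$$

After subtracting a constant from $f$, we have $g(r/2)=-a$ and $g(n-r/2)=a$ for some $a\ge0$. Put $k=1/(2\Lambda)$ and $q(s)=k\tan(ks)$. Then $q'-q^2=k^2$, and $q(r/2)=2/t$ by (6). Hence

$$0\le\int_0^{r/2}(g'+qg)^2=\int_0^{r/2}g'^2+\frac{2a^2}{t}-k^2\int_0^{r/2}g^2 .$$

The same inequality holds on $[n-r/2,n]$. The interval between these two has length $t$, so the integral of $g'^2$ over it is at least $4a^2/t$. Adding the inequalities and using (16), we get

$$\int_0^{r/2}g^2+\int_{n-r/2}^{n}g^2\le4\Lambda^2\int_0^ng'^2\le\Lambda^2\int_0^nf'^2 .$$

Now $|g|\ge a$ on the two end intervals and $|g|\le a$ between them. The left-hand side is therefore at least $\int_\Omega f^2$ for every set $\Omega$ of measure $r$.

Take $\Omega=\bigcup_{i\in J}[i-1,i]$. On $[i-1,i]$ we have $|f_i-f(s)|\le|f_i-f_{i-1}|$. So the triangle inequality in $L^2(\Omega)$ bounds $\sum_{i\in J}f_i^2$ by the right-hand side of (15). Subtracting the mean can only decrease this sum. □

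**Theorem 4.** *For fixed $w\in(0,2)$ and $r\to\infty$, uniformly in $t\ge1$,*

$$\Gamma_w(r,t)\le\frac{2wr\Lambda^2}{\tau^2}\left(1+O\!\left(\frac{\ln r}{r}\right)\right). \tag{17}$$

*Proof.* Since $1-\hat\eta\le1$, it suffices to consider matrices for which $1-\eta\le\tau^2/(2wr\Lambda^2)$. Start the sweep (9) at a unit eigenvector $y_0$ of $F_w$ whose eigenvalue $\lambda$ has modulus $\eta$. Put $\delta=\|d\|$ and $\ell=\sqrt n\,\delta$. By (11),

$$\tau\delta^2=1-\eta^2\le2(1-\eta), \tag{18}$$

so (12) gives $\ell=O(1/r)$. Also, $\|y_i-y_0\|\le\ell$ for all $i$, and in particular $|1-\lambda|\le\ell$.

The points

$$f_i=y_i+\frac in(1-\lambda)y_0$$

form a closed polygon. Its increments are those of the $y_i$ minus their mean, so their squared norms add up to at most $\delta^2$. Moreover, $\|f_i-y_0\|\le2\ell$, which implies $\|\bar f\|\ge1-2\ell$. For $i\in J$, write

$$a_i^T\bar f=a_i^T(\bar f-f_i)+a_i^Ty_i+\frac in(1-\lambda)a_i^Ty_0 .$$

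From (9), we have $|a_i^Ty_i|\le|d_i|/w$ and $|a_i^Ty_0|\le|d_i|/w+\ell$. Thus Lemma 3 and (12) give

$$\|\hat A\bar f\|\le(\Lambda+1)\delta+\frac\delta w+\ell\left(\frac\delta w+\sqrt{rn}\,\delta\right)=\Lambda\delta\,(1+O(1/r)).$$

Since $\hat\beta\|\bar f\|^2\le\|\hat A\bar f\|^2$, it follows from (18) that

$$\hat\beta\le\frac{2\Lambda^2}{\tau}(1-\eta)(1+O(1/r)).$$

Substitution in (13) proves (17). □

## 4. Matrices That Approach the Bound

To approach (17), the reduced iteration must be as fast as Lemma 2 permits, while the full sweep must follow a polygon that is nearly extremal in Lemma 3. We show that both requirements can be met by one matrix with nearly parallel rows.

Let $\mathbf 1$ denote a vector of ones. Let $T=T_p$ be the $p\times p$ lower triangular matrix with $1/w$ on the diagonal and ones below it. Then

$$T+T^T=\tau I+\mathbf 1\mathbf 1^T. \tag{19}$$

A *basis matrix* is a real $p\times(p-1)$ matrix $Z$ whose columns form a basis of $\mathbf 1^\perp$. By (19), the symmetric part of $Z^TTZ$ is positive definite. So the number

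$$\sigma(Z)=\min\{\operatorname{Re}(1/\nu):\nu\text{ is an eigenvalue of }Z^TTZ\}$$

is positive. Given a real matrix $V$ with $p$ rows and $\varepsilon>0$, define

$$A(\varepsilon)=D\,[\,\mathbf 1,\ \varepsilon V\,],\qquad G(\varepsilon)=A(\varepsilon)A(\varepsilon)^T, \tag{20}$$

where the positive diagonal matrix $D$ normalizes the rows. As $\varepsilon\to0$, we have $D\to I$ and $B_w\to T$.

**Lemma 5.** *Let $Z$ be any basis matrix, and let $\theta_1,\dots,\theta_{p-1}$ be the roots of*

$$\det\left(Z^T(VV^T-\theta T)Z\right)=0. \tag{21}$$

*As $\varepsilon\to0$, the SOR iteration matrix of $G(\varepsilon)$ has eigenvalues $1-\varepsilon^2(\theta_j+o(1))$, $j=1,\dots,p-1$. Its remaining eigenvalue tends to $(1-w)^p$.*

*Proof.* The eigenvalues are the numbers $1-\varepsilon^2\theta$ for which $\det(G(\varepsilon)-\varepsilon^2\theta B_w)=0$. Equivalently,

$$\det\left([\mathbf 1,Z]^T\left(\mathbf 1\mathbf 1^T+\varepsilon^2(VV^T-\theta D^{-1}B_wD^{-1})\right)[\mathbf 1,Z]\right)=0 .$$

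Divide the last $p-1$ rows by $\varepsilon^2$. The first row tends to $(p^2,0,\dots,0)$. So the resulting polynomial in $\theta$ converges, coefficient by coefficient, to $p^2$ times the polynomial in (21). The latter has degree exactly $p-1$, and hence $p-1$ of the roots converge to the $\theta_j$. The last assertion follows from $\det H_w=(1-w)^p$. □

The next lemma explains why one redundant equation is enough. Its row can be chosen to make a prescribed vector of steps an eigenvector of the limiting problem (21).

**Lemma 6.** *Let $Z$ be an $r\times(r-1)$ basis matrix, and let $J\subset\{1,\dots,n\}$ have $r$ elements. Let $d\in\mathbb R^n$ be a nonzero vector with $\mathbf 1^Td=0$, and let $z\in\mathbb R^r$ be the restriction of $T_nd$ to $J$. Then*

$$\Gamma_w(r,t)\ge\sigma(Z)\,\frac{2\|Z^Tz\|^2}{\tau\|d\|^2}. \tag{22}$$

*Proof.* Put $u=Z^Tz$. We may assume that $u\neq0$ and, by continuity in $d$, that $d_j\ne0$ for some $j\notin J$. Let $\bar z$ be the mean of the entries of $z$.

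We construct an $n\times(r-1)$ matrix $V$ with rows $v_i^T$. The rows indexed by $J$ form the matrix $\hat V=Z(Z^TZ)^{-1}$, which satisfies $Z^T\hat V=I$ and $\hat Vu=z-\bar z\mathbf 1$. For $i\notin J$, set $v_i=((T_nd)_i-\bar z)u/\|u\|^2$. Then

$$Vu=T_nd-\bar z\mathbf 1. \tag{23}$$

Adding to $v_j$ a vector orthogonal to $u$ preserves (23). Since $d_j\ne0$, this vector can be chosen so that $V^Td=\theta u$ for some real $\theta$. From (23) and (19),

$$\theta\|u\|^2=d^TVu=d^TT_nd=\tau\|d\|^2/2 .$$

Furthermore, $(VV^T-\theta T_n)d=-\theta\bar z\mathbf 1$. Thus $\theta$ is a positive root of (21), taken with $p=n$.

The matrix $[\mathbf 1,\varepsilon\hat V]$ is invertible. So $G(\varepsilon)$ has rank $r$, and $J$ defines a reduction. Lemma 5 gives $1-\eta\le\varepsilon^2(\theta+o(1))$. For the reduced matrix, the roots of (21) are the reciprocals of the eigenvalues of $Z^TT_rZ$. Hence $1-\hat\eta=\varepsilon^2(\sigma(Z)+o(1))$. Letting $\varepsilon\to0$, we obtain $\Gamma_w(r,t)\ge\sigma(Z)/\theta$, which is (22). □

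It remains to choose $Z$. Almost all its columns will share a large component in nearly the direction of $z-\bar z\mathbf 1$. Their other components will be arranged to make $Z^TTZ$ triangular on these columns, which keeps its eigenvalues bounded.

**Lemma 7.** *Let $z\in\mathbb R^r$ have mean $\bar z$, and assume that $|z_i|\le2$ for all $i$ and $\|z-\bar z\mathbf 1\|^2\ge r/4$. If $r$ is sufficiently large in terms of $w$, there is a basis matrix $Z$ such that*

$$\sigma(Z)\ge w\left(1-O(r^{-1/5})\right),\qquad \|Z^Tz\|^2\ge\frac r\tau\|z-\bar z\mathbf 1\|^2\left(1-O(r^{-1/5})\right). \tag{24}$$

*Proof.* Write $\langle f,g\rangle=f^TTg$. This bilinear form is not symmetric. If the support of $f$ lies entirely before the support of $g$, then

$$\langle f,g\rangle=0,\qquad\langle g,f\rangle=(\mathbf 1^Tg)(\mathbf 1^Tf). \tag{25}$$

Define

$$h=\lfloor r^{1/5}\rfloor,\quad m=h^2,\quad N=\left\lfloor\frac{r}{m+2h}\right\rfloor,\quad K=N-2m,\quad c=\frac12\left(1-\frac\tau h\right).$$

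For large $r$, we have $c>0$ and $Km=r(1-O(1/h))$. Call the last $Nh$ coordinates the *tail* and the others the *head*. Divide the tail into $N$ consecutive groups of length $h$. In the head, choose $N$ disjoint intervals of length $m+h$, called *slots*.

The *averaging vector* of $h$ consecutive coordinates has entries $1/h$ there and zeros elsewhere. By (19), such a vector $g$ satisfies $\langle g,g\rangle=1-c$. We now define three kinds of vectors in $\mathbf 1^\perp$.

First, let $s$ vanish on the tail, and on the head let it equal $z$ minus the mean of $z$ over the head. Then $\|z-\bar z\mathbf 1\|^2\le\|s\|^2+16Nh$. Since $Nh\le r/h$, this gives

$$\|s\|^2\ge(1-64/h)\|z-\bar z\mathbf 1\|^2. \tag{26}$$

Second, let $g_1,\dots,g_N$ be the averaging vectors of the tail groups. Put $\chi_l=g_l-g_N$ for $l=1,\dots,K$. By (25),

$$\langle\chi_l,\chi_{l'}\rangle=-c\quad(l<l'),\qquad\langle\chi_l,\chi_l\rangle=1-2c. \tag{27}$$

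Third, for $i=1,\dots,m$, let $\psi_i\in\mathbb R^{m+h}$ be the $i$th coordinate vector minus the averaging vector of the last $h$ coordinates. Then

$$\langle\psi_i,\psi_j\rangle=-c\quad(i<j),\qquad\langle\psi_i,\psi_i\rangle=1/w-c. \tag{28}$$

For $q\in\mathbb R^N$, let $q\otimes\psi_i\in\mathbb R^r$ be the vector whose part in each slot is $\psi_i$ times the corresponding entry of $q$, and which vanishes outside the slots. Each $\psi_i$ has zero sum, so (25) gives

$$\langle q\otimes\psi_i,\,q'\otimes\psi_j\rangle=(q^Tq')\langle\psi_i,\psi_j\rangle. \tag{29}$$

The requirements

$$\langle q\otimes\psi_i,s\rangle=\langle s,q\otimes\psi_i\rangle=0,\qquad i=1,\dots,m, \tag{30}$$

are $2m$ homogeneous linear conditions on $q$. Hence they have $K$ orthonormal solutions $q_1,\dots,q_K$. With these solutions, vectors of different kinds are orthogonal for $\langle\cdot,\cdot\rangle$ in both orders, by (25) and (30).

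Let $Z_0$ have the $Km$ columns

$$\phi_{l,i}=\sqrt{\frac{2c}{\tau}}\,\frac{s}{\|s\|}+\sqrt{\frac{1-c}{c}}\;q_l\otimes\psi_i+\chi_l, \tag{31}$$

in lexicographic order of $(l,i)$. By (19), the first term contributes $c$ to every entry of $Z_0^TTZ_0$. From (27)–(29), we obtain

$$
\begin{aligned}
\langle\phi_{l,i},\phi_{l',j}\rangle&=c+0-c=0 &&(l<l'),\\
\langle\phi_{l,i},\phi_{l,j}\rangle&=c-(1-c)+(1-2c)=0 &&(i<j),\\
\langle\phi_{l,i},\phi_{l,i}\rangle&=(1-c)/(cw).
\end{aligned}
$$

Thus $Z_0^TTZ_0$ is lower triangular, and the reciprocal of each of its eigenvalues is $w(h-\tau)/(h+\tau)$.

Since this matrix is nonsingular, the space $\{f\in\mathbf 1^\perp:Z_0^TTf=0\}$ is a complement of the range of $Z_0$ in $\mathbf 1^\perp$. Let the columns of $Z_1$ form a basis of this space, and put $Z=[Z_0,\delta Z_1]$ with $\delta>0$. Then $Z^TTZ$ is block triangular. Its second diagonal block is $\delta^2Z_1^TTZ_1$, whose eigenvalues have positive real parts. So $\sigma(Z)=w(h-\tau)/(h+\tau)$ when $\delta$ is small enough. This proves the first part of (24).

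Finally, (19) and (30) imply $z^T(q_l\otimes\psi_i)=s^T(q_l\otimes\psi_i)=0$. We also have $z^Ts=\|s\|^2$ and $|z^T\chi_l|\le4$. Therefore, for large $r$,

$$\|Z^Tz\|^2\ge Km\left(\sqrt{2c/\tau}\,\|s\|-4\right)^2 .$$

Together with (26), this gives the second part of (24). □

**Theorem 8.** *For fixed $w\in(0,2)$ and $r\to\infty$, uniformly in $t\ge1$,*

$$\Gamma_w(r,t)=\frac{w^3r^3}{8(2-w)^2\xi^2}\left(1+O(r^{-1/5})\right),$$

*where $\xi$ is defined by (6).*

*Proof.* The upper bound is Theorem 4. For the lower bound, define

$$f(s)=\cos\frac{s-r/4}{\Lambda},\qquad 0\le s\le r/2 .$$

Let $f$ decrease linearly from $\cos\xi$ to $-\cos\xi$ on $[r/2,n/2]$, and extend it by $f(s+n/2)=-f(s)$. Equation (6) says that $f$ is continuously differentiable. Also, $|f|\le1$ and $|f'|\le1/\Lambda\le8/r$.

Put $\Omega=[0,r/2]\cup[n/2,(n+r)/2]$ and $E=\int_\Omega f^2$. On $\Omega$ we have $f''=-f/\Lambda^2$, and on the rest of $[0,n]$ we have $f''=0$. Direct integration and integration by parts give

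$$\int_\Omega f=0,\qquad E\ge\frac r2,\qquad\int_0^nf'^2=\frac{E}{\Lambda^2}. \tag{32}$$

Let $d_i=f(i)-f(i-1)$. Then $\mathbf 1^Td=0$ and $\|d\|^2\le E/\Lambda^2$. Take

$$J=\{1,\dots,\lfloor r/2\rfloor\}\cup\{\lfloor n/2\rfloor+1,\dots,\lfloor n/2\rfloor+\lceil r/2\rceil\}.$$

Adding a multiple of $\mathbf 1$ to $z$ does not affect (22). So we may use the vector with entries

$$z_i=(T_nd)_i+f(0)=f(i-1)+d_i/w,\qquad i\in J.$$

Here $z_i=f(s)+O(1/r)$ for $s\in[i-1,i]$. The union of these intervals differs from $\Omega$ by a set of measure at most 2. Hence $\sum z_i=O(1)$ and $\sum z_i^2=E+O(1)$, so

$$\|z-\bar z\mathbf 1\|^2=E+O(1).$$

For large $r$, the assumptions of Lemma 7 hold. Substituting (24) in (22), we get

$$\Gamma_w(r,t)\ge\frac{2wr\Lambda^2}{\tau^2}\left(1-O(r^{-1/5})\right).\qquad\square$$

If $t/r\to0$, then $\xi\to\pi/2$. So one redundant equation can already do, to first order, as much harm as $o(r)$ of them. If $r\to\infty$ and $t/r\to\infty$, then $\xi^2\sim r/t$, and the supremum is asymptotic to $w^3r^2t/(8(2-w)^2)$.

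## 5. Two Cases of Small Gain

The dependence on the rank disappears when each forward sweep is followed by a backward sweep.

**Theorem 9.** *For every $w\in(0,2)$, the SSOR convergence factors of $G$ and $\hat G$ satisfy*

$$\frac{1-\|\hat F_w\|^2}{1-\|F_w\|^2}\le1+\frac{tw}{2-w}. \tag{33}$$

*For each $t$ and $w$, the right-hand side is the supremum over all ranks, matrices, and reductions.*

*Proof.* Let $y_0$ be a unit vector with $\|F_wy_0\|=\|F_w\|$. Let $d$ and $\hat d$ be the steps of the full and the reduced sweeps that start at $y_0$, and let $d_J$ be the restriction of $d$ to $J$. For $j\notin J$, let $c_j$ be the vector indexed by $i\in J$ whose entries are $a_i^Ta_j$ for $i>j$ and zero for $i<j$. Comparing $B_wd=Ay_0$ with $\hat B_w\hat d=\hat Ay_0$ shows that

$$\hat d=d_J+\sum_{j\notin J}d_j\hat B_w^{-1}c_j .$$

Apart from leading zeros, $\hat B_w^{-1}c_j$ lists the steps of a sweep that starts at $a_j$ and uses the rows $i\in J$, $i>j$. So (11) gives $\tau\|\hat B_w^{-1}c_j\|^2\le1$. By the Cauchy–Schwarz inequality,

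$$\|\hat d\|\le\|d_J\|+\tau^{-1/2}\sum_{j\notin J}|d_j|\le(1+t/\tau)^{1/2}\|d\| .$$

Since $1-\|\hat F_w\|^2\le\tau\|\hat d\|^2$ and $1-\|F_w\|^2=\tau\|d\|^2$, this proves (33).

For sharpness, let $r=2h$, and let $J$ consist of the first $h$ and the last $h$ indices. Put $\zeta=1-w$ and define

$$S_1=S_{r+1}=0,\qquad S_i=\zeta^{|i-h-1|}\quad(2\le i\le r),$$

with $0^0=1$. The vector $s$ with entries $s_i=S_i-S_{i+1}$ lies in $\mathbf 1^\perp$, and $(T_r^Ts)_i=(S_i-\zeta S_{i+1})/w$. Summing a geometric series gives

$$\lim_{h\to\infty}\|T_r^Ts\|^2=(1-\zeta^2)/w^2=\tau. \tag{34}$$

Let $\tilde s\in\mathbb R^n$ equal $s$ on $J$ and zero elsewhere, and put $d=T_n^T\tilde s$. The entries of $d$ outside $J$ equal $S_{h+1}=1$, so $\|d\|^2=\|T_r^Ts\|^2+t$.

Take a basis matrix $Z=[s,\delta Z_1]$. Define $z$, $u$, and $V$ as in the proof of Lemma 6, up to (23). That part of the proof does not use $\mathbf 1^Td=0$. The first entry of $u$ is $\tilde s^TT_nd=\|d\|^2$. For the matrix (20), the vector $y_0=(\varepsilon\bar z,u^T)^T$ satisfies $Ay_0=\varepsilon DT_nd$. Hence (11) gives

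$$1-\|F_w\|^2\le\tau\varepsilon^2\left(\|d\|^{-2}+o(1)\right).$$

On the other hand, $\varepsilon\hat A^{-1}$ tends to $Z^T$ preceded by a zero row. So

$$1-\|\hat F_w\|^2=\tau\|\hat A^{-1}\hat B_w\|^{-2}=\tau\varepsilon^2\left(\|Z^TT_r\|^{-2}+o(1)\right).$$

Letting $\varepsilon\to0$ and then $\delta\to0$ shows that the supremum is at least $1+t/\|T_r^Ts\|^2$. Now apply (34). □

The second case includes weighted graph Laplacians, with any ordering of the vertices.

**Theorem 10.** *Assume that the off-diagonal entries of $G$ are nonpositive and that $0<w\le1$. Then every reduction satisfies*

$$\eta^2\le\hat\eta, \tag{35}$$

*so the gain is less than 2. For $w=1$, the exponent 2 cannot be lowered.*

*Proof.* The iteration acts separately on the irreducible components of $G$. By the Perron–Frobenius theorem, each component has nullity at most one. A reduction deletes one index from each singular component and leaves the others unchanged. So it suffices to treat $t=1$.

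A cyclic shift of the factors in (10) does not change the eigenvalues of $F_w$ or $\hat F_w$. We may therefore assume that the deleted row is the last. Then $F_w=(I-wa_na_n^T)\hat F_w$, and $\eta\le\|\hat F_w\|$.

The nonnegative matrix $\hat L+\hat L^T$ has spectral radius $1-\hat\beta$. For $0<\beta'<\hat\beta$, there is thus a positive vector $v$ with $\hat Gv\ge\beta'v$ entrywise. Since $(I-w\hat L)^{-1}\ge I$ entrywise,

$$\hat H_wv=v-w(I-w\hat L)^{-1}\hat Gv\le(1-w\beta')v .$$

The backward iteration matrix satisfies the same inequality, and both matrices are nonnegative because $w\le1$. Hence the SSOR spectral radius is at most $(1-w\beta')^2$. It follows that

$$\eta\le\|\hat F_w\|\le1-w\hat\beta. \tag{36}$$

Now let $\sqrt{\hat\eta}<\mu<1$. The vector $v=(\mu^2I-\hat H_w)^{-1}(I-w\hat L)^{-1}\mathbf 1$ is positive and satisfies

$$(\mu^2-1+w)v\ge w(\mu^2\hat L+\hat L^T)v .$$

Let $u$ be a nonnegative unit eigenvector of $\hat L+\hat L^T$ for the eigenvalue $1-\hat\beta$. Multiplying the $i$th inequality by $u_i^2/v_i$ and summing, we get

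$$\mu^2-1+w\ge w\sum_{i>j}\hat L_{ij}\left(\mu^2u_i^2\frac{v_j}{v_i}+u_j^2\frac{v_i}{v_j}\right)\ge w\mu(1-\hat\beta).$$

Thus $\mu\ge w(1-\hat\beta)+(1-w)/\mu\ge1-w\hat\beta$. Letting $\mu\to\sqrt{\hat\eta}$ and using (36) proves (35).

For the last assertion, take $0<a<1$, $c=\sqrt{(1-a)/2}$, and

$$G=\begin{pmatrix}1&-a&-c\\-a&1&-c\\-c&-c&1\end{pmatrix},\qquad J=\{1,2\}.$$

This matrix is positive semidefinite of rank 2. For $w=1$, the factors in (10) are projections of rank one, which gives $\eta=ac^2$ and $\hat\eta=a^2$. So $\ln\hat\eta/\ln\eta\to2$ as $a\to0$. □

## 6. Concluding Remarks

Our bounds use the same $w$ for both systems, and the constants in (5) and (33) grow without limit as $w\to2$. If each system is given its own optimal parameter, the gain is unbounded already for $n=3$.

To see this, let $a_1,a_2\in\mathbb R^2$ form an angle $\varphi\in(0,\pi/2)$, and let $a_3=a_2$. With $\zeta=1-w$, we have $\det F_w=\zeta^3$ and

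$$P:=\det(I-F_w)=(1-\zeta)(1-\zeta^2)\sin^2\varphi .$$

The trace of $I-F_w$ is $1-\zeta^3+P\ge3(1-\zeta)/4$. So one of its eigenvalues has modulus at most $(8/3)\sin^2\varphi$, and $1-\eta\le(8/3)\sin^2\varphi$ for every $w$. After the repeated row is deleted, Young's optimal parameter [20] gives $1-\hat\eta=2\sin\varphi/(1+\sin\varphi)$. The ratio tends to infinity as $\varphi\to0$.

The closest earlier work is that of Dax [5] and of Oswald and Zhou [15, 16], who extended Oswald's bound [14] to semidefinite matrices. Exact expressions for energy contraction, and further bounds, are given in [8, 12, 21]. These results estimate the rate of one given system. The comparison theorems of Marek and Szyld [13] concern different splittings of one singular matrix. We have not found an earlier estimate of the ratio (4) for general matrices.

Several of our tools have known origins. Nearly parallel rows were used by Sun and Ye [18], and further studied by Lee and Wright [11], to obtain a gap of order $n^2$ between cyclic and randomized coordinate descent. The gap in (7) is of higher order, and it occurs between two cyclic iterations that differ in one equation. Lemma 3 is a discrete periodic form of Krein's extremal problem for strings of bounded density [10], and (16) is the rearrangement inequality of Pólya and Szegő [17]. The two estimates for the nonsingular matrix in Theorem 10 follow classical Perron–Frobenius arguments, see [1, 19].

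Theorem 8 describes a worst case. Its extremal matrices are dense and ill conditioned, and the theorem does not say how soon the reduced iteration reaches its asymptotic rate. It also compares $G$ with one chosen reduction. We do not know how much slower a singular system can be than all of its reductions at once.
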